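# Exact truthfulness without exclusion: sharp rates for repairing learned mechanisms via capped transport prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose a method that turns an approximately truthful mechanism, such as one learned from data, into an exactly Bayesian incentive compatible (BIC) one when bidders cannot be excluded from the outcome. Let $n$ be the number of bidders, $K$ the number of types and $\varepsilon$ the incentive error. For general outcome spaces, existing transformations need the prior itself and lose revenue $O(nK\varepsilon)$, which is vacuous for high-dimensional types. We show that the optimal $K$-free loss is $\Theta(n\sqrt{\varepsilon\ln n})$, and that $\mathrm{poly}(n,1/\varepsilon)\ln^2K$ samples suffice to attain it. If only the average regret is bounded by $\varepsilon$, the optimal loss is $\Theta(n\sqrt{n\varepsilon})$, and $O(n\varepsilon^{-2}\ln(K/\varepsilon))$ samples suffice. The same upper bounds hold for the loss of welfare. In particular, the rate $n\sqrt\varepsilon$ known for auctions is false without exclusion. As an application, near-optimal and exactly truthful mechanisms for independent Lipschitz parameters can be learned from polynomially many samples on every outcome space.

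## 1 Introduction

### 1.1 Related work

Mechanisms learned from samples are usually only approximately truthful. The learners of Gonczarowski and Weinberg (2018) and Brustle et al. (2020) return $\varepsilon$-BIC mechanisms, in which no type gains more than $\varepsilon$ by lying. The neural mechanisms of Dütting et al. (2019) are trained for a weaker property: the gain is small on average over types. This raises a statistical question: how much revenue, and how many samples, does it take to remove the error?

The standard tool is the replica–surrogate matching of Hartline et al. (2011) and Bei and Huang (2011). For *downward-closed* outcome spaces, where any bidder can be given nothing without affecting the others, it yields a revenue loss $O(n\sqrt\varepsilon)$; see Daskalakis and Weinberg (2012) and Rubinstein and Weinberg (2015). Building on Dughmi et al. (2017), Cai et al. (2021) attain this loss with time and sample size polynomial in the number $K$ of types.

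However, public projects, shared schedules and allocations with externalities are not downward-closed. For general outcome spaces, Cai et al. (2021) lose $O(nK\varepsilon)$, and they need finite type spaces and full access to the prior. Conitzer et al. (2021) lose at most $nK\varepsilon$ while preserving welfare exactly, given an oracle for the interim quantities. They leave sample access open, and they handle small average regret only under uniform priors. Since $K$ is exponential in the number of parameters of a type, these bounds are informative only for exponentially small $\varepsilon$.

To our knowledge, it was open whether the loss on general outcome spaces tends to zero with $\varepsilon$ uniformly in $K$, and whether any such guarantee can be obtained from samples.

### 1.2 Our contributions and a preview of the rates

We answer both questions and determine the optimal loss. Values lie in $[0,1]$, and every loss below is understood to be truncated at $n$.

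| Outcome space | Input | Access to the prior | Revenue loss | Reference |
|---|---|---|---|---|
| downward-closed | $\varepsilon$-BIC | $\mathrm{poly}(n,K,1/\varepsilon)$ samples | $O(n\sqrt\varepsilon)$ | Cai et al. |
| general | $\varepsilon$-BIC | full | $O(nK\varepsilon)$ | Cai et al.; Conitzer et al. |
| general | $\varepsilon$-BIC | $\mathrm{poly}(n,1/\varepsilon)\ln^2K$ samples | $\Theta(n\sqrt{\varepsilon\ln n})$ | Theorems 5, 7 |
| general | average regret $\varepsilon$ | $O(n\varepsilon^{-2}\ln(K/\varepsilon))$ samples | $\Theta(n\sqrt{n\varepsilon})$ | Theorems 4, 7 |

In §2 we introduce a matching problem with capped prices. Very little demand overflows the cap (Proposition 1), and the overflow can be served without distorting anyone's incentives (Proposition 2). In §3 we derive the rate for a known prior (Theorem 3), the sample-based transformations (Theorems 4 and 5), a learning guarantee (Corollary 6) and the lower bounds (Theorem 7). In §4 we describe the example behind the lower bounds, and §5 lists open directions. Appendix A contains all proofs.

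Our sample-based results are information-theoretic: we do not claim polynomial running time.

## 2 Mechanisms, matching, and capped matching

In §2.1 and §2.2 we recall the model and the obstacle met by ordinary matching. In §2.3 we give the two tools that remove it.

### 2.1 Mechanisms and samples

There are $n$ bidders and an arbitrary measurable outcome space $O$. A type $\theta\in T_i$ of bidder $i$ determines a value $\theta(o)\in[0,1]$ for each outcome, measurably in $(\theta,o)$. For a lottery $\ell$ on $O$, $\theta(\ell)$ is the expected value. Types are drawn from $D=D_1\otimes\dots\otimes D_n$, where each $D_i$ is arbitrary. We write $Df$ for $\int f\,dD$.

A mechanism $M=(x,p)$ maps a profile of reports to a lottery $x$ and payments $p_i\in[0,1]$. Its interim quantities are
$$\ell_i^D(b)=D[x(b,\theta_{-i})],\qquad p_i^D(b)=D[p_i(b,\theta_{-i})],$$
$$w_i^D(\theta,b)=\theta(\ell_i^D(b))-p_i^D(b),\qquad u_i^D(\theta)=\sup_b w_i^D(\theta,b).$$
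We use the same notation for empirical laws. The *regret* of $\theta$ is $u_i^D(\theta)-w_i^D(\theta,\theta)$. We say that $M$:

- is *$\varepsilon$-BIC* if every type has regret at most $\varepsilon$;
- has *average regret* $\varepsilon$ if each bidder's expected regret is at most $\varepsilon$;
- is *$\varepsilon$-IR* (individually rational) if $w_i^D(\theta,\theta)\ge-\varepsilon$ for all $i$ and $\theta$;
- is *$\varepsilon$-truthful* if it is $\varepsilon$-BIC and $\varepsilon$-IR, and *truthful* if it is $0$-truthful;
- is *ex-post IR* if no truthful bidder ever pays more than her value for the realized outcome.

$\mathrm{Rev}(M,D)$ and $\mathrm{Wel}(M,D)$ denote the expected total payment and total value under truthful reports. We say that $M'$ *loses at most $\Lambda$* against $M$ if both quantities fall by at most $\Lambda$.

For truthful mechanisms, the range $[0,1]$ of payments costs no revenue. Indeed, one can charge the interim payments and, if their infimum is negative, shift them so that it is zero. Individual rationality persists because values are nonnegative, and it bounds the payments by one.

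We say that $M$ has *resolution $(K,\gamma)$*, with $K\ge2$, if each $T_i$ is partitioned into at most $K$ measurable cells, valuations in a cell differ by at most $\gamma$ in sup norm, and $M$ depends only on the cells of the reports. We fix a set $S_i\subset T_i$ of representatives and put $S=\prod_iS_i$. We write $[\theta]$ for the representative of $\theta$, and $[D]$ for the induced law on $S$. With at most $K$ types per bidder, every mechanism has resolution $(K,0)$.

An *$N$-sample mechanism* draws at most $N$ independent samples from each $D_i$ as part of its private randomness, and has no other knowledge of $D$. As in Dughmi et al. (2017) and Cai et al. (2021), its interim quantities include the expectation over these samples.

### 2.2 Matching

Fix a bidder with a finite type set and prior $H$. Matching reductions sell her the right to send a message $s$ to $M$, at a surcharge $\psi(s)$. The surcharges are Kantorovich potentials, chosen so that her message again has law $H$. The other bidders then face an unchanged environment.

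The surcharges can grow by $\varepsilon$ at each step of a chain of types, up to order $K\varepsilon$. A type at the end of the chain may then have negative utility for every message. If she cannot be excluded, she must be subsidized. Incentive compatibility extends that subsidy to every other type, however rare she is.

### 2.3 Capped matching

We leave a fraction $\eta$ of the capacity unused and restrict the surcharges to $[0,\lambda]$:
$$\min_{0\le\psi\le\lambda}\ (1-\eta)\sum_tH(t)\max_s\{w(t,s)-\psi(s)\}+\sum_sH(s)\psi(s).\tag{1}$$
In the primal problem, a capacity may be exceeded at a penalty $\lambda$ per unit. This correspondence between relaxed marginals and potentials of bounded range comes from robust optimal transport; see Mukherjee et al. (2021), Ma et al. (2025) and La Vecchia and Liu (2025, §2.2). Combined with the slack $\eta$, it makes the excess demand decay exponentially in the cap.

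**Proposition 1.** *Let $H$ be a law on a finite set, and suppose $w(t,s)\le w(t,t)+\varepsilon$ for all $s,t$. Let $\eta\in(0,1)$, $k=\lceil\ln(n+1)/\eta\rceil$ and $\lambda=(k+1)\varepsilon$, and let $\psi$ solve (1). There are laws $q(\cdot|t)$, supported on the maximizers of $w(t,\cdot)-\psi$, whose demand $Y=\sum_tH(t)q(\cdot|t)$ satisfies*
$$\rho:=\sum_s\big((1-\eta)Y(s)-H(s)\big)_+\le\eta/n.$$

Even this small overflow changes the law of the messages, and hence the incentives of the other bidders. The next result compensates for the change exactly. We write $x(s,H_{-i})$ for the average of $x(s,\cdot)$ under $H_{-i}$.

**Proposition 2.** *Let $H_i,Q_i$ be laws on finite sets $S_i$, with $Q_i\ge(1-\pi_i)H_i$ and $\pi_i\in[0,1)$. Put $\kappa_i=\prod_{j\ne i}(1-\pi_j)$. For every outcome rule $x$ on $S$, there are a rule $x'$ and lotteries $\mu_i$ such that*
$$x'(s,Q_{-i})=\kappa_i\,x(s,H_{-i})+(1-\kappa_i)\mu_i\qquad\text{for all } i\text{ and } s\in S_i.$$

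Thus each bidder faces her original options, scaled by $\kappa_i$, together with a lottery that she cannot influence.

## 3 Main results: the cost of exact truthfulness

Throughout, $\varepsilon\in(0,1)$, and $C,c$ denote positive absolute constants.

### 3.1 Known prior

Propositions 1 and 2 give a loss of order $\eta+\varepsilon\ln(n+1)/\eta$ per bidder. Balancing the two terms, we obtain:

**Theorem 3.** *Let the type sets be finite, and let $M$ be $\varepsilon$-truthful for a product prior $H$. There is a mechanism that is truthful for $H$ and loses at most $10\,n\sqrt{\varepsilon\ln(n+1)}$ against $M$.*

### 3.2 Sample complexity

Problem (1) depends on the prior, and learning the prior takes order $K$ samples. We therefore obtain exactness differently. Each report is hidden among sampled replicas, as in Hartline et al. (2011), and a single Groves (1973) mechanism is run on the replicas of all bidders jointly. Its range is designed so that any one replica can be given any lottery at a small, capped cost. This option takes the place of exclusion.

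**Theorem 4.** *Given $\varepsilon$ and a mechanism $M$ of resolution $(K,\varepsilon)$, one can construct an $O(n\varepsilon^{-2}\ln(K/\varepsilon))$-sample mechanism $M'$ such that, for every product prior $D$:*

*(i) $M'$ is truthful and ex-post IR, with nonnegative payments;*

*(ii) if $M$ is $\varepsilon$-IR and has average regret $\varepsilon$ for $D$, then $M'$ loses at most $Cn\sqrt{n\varepsilon}$ against $M$.*

For $\varepsilon$-BIC inputs we can do better. We first learn a product law $H$ which may be far from $D$, but which neither $M$ nor its repair for $H$ can distinguish from $D$. That repair has a much smaller error under $D$, and Theorem 4 removes it.

**Theorem 5.** *Given $\varepsilon$ and a mechanism $M$ of resolution $(K,\varepsilon/n)$, one can construct an $O(n^6\varepsilon^{-4}\ln^2(nK/\varepsilon))$-sample mechanism $M'$ such that, for every product prior $D$:*

*(i) $M'$ is truthful and ex-post IR, with nonnegative payments;*

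*(ii) if $M$ is $\varepsilon$-truthful for $D$, then $M'$ loses at most $Cn\sqrt{\varepsilon\ln(n+1)}$ against $M$.*

**Remark 1.** Part (i) of both theorems holds whether or not $M$ was learned accurately, and it covers every type in $T_i$, not only the representatives. When $D$ is known, the resolution assumption can be dropped. By Lemma 10, the loss in Theorem 5 is then attainable for every $\varepsilon$-truthful mechanism on type spaces that are totally bounded in sup norm.

### 3.3 Learning near-optimal mechanisms

Consider the model of Gonczarowski and Weinberg (2018). Each type consists of $d$ independent parameters in $[0,1]$, values are $L$-Lipschitz in each parameter, and $O$ is arbitrary. Their learner is approximately BIC, and they ask whether exactness is possible with polynomially many samples. Let $\mathrm{OPT}(D)$ be the supremum of the revenue over truthful mechanisms.

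**Corollary 6.** *On every outcome space, there is a $\mathrm{poly}(n,d,L,1/\varepsilon)$-sample mechanism which, for every prior $D$ in this model, is truthful and ex-post IR and has revenue at least $\mathrm{OPT}(D)-\varepsilon$.*

### 3.4 Optimality of the rates

The following bounds apply even to a designer who knows the prior, ignores welfare and may use arbitrary real payments.

**Theorem 7.** *Let $n\ge12$, $\varepsilon\le1/128$ and $K\ge3$.*

*(i) There is an instance with at most $K$ types per bidder, and an ex-post IR, $\varepsilon$-BIC mechanism $M$, such that*
$$\mathrm{Rev}(M,D)-\mathrm{OPT}(D)\ge c\,n\min\{1,\ K\varepsilon,\ \sqrt{\varepsilon\ln n}\}.$$

*(ii) There is a finite instance, and an ex-post IR mechanism $M$ with average regret $\varepsilon$, such that*
$$\mathrm{Rev}(M,D)-\mathrm{OPT}(D)\ge c\,n\min\{1,\ \sqrt{n\varepsilon}\}.$$

**Remark 2.** Conitzer et al. (2021, Theorem 6) show that an IR, $\varepsilon$-BIC mechanism on supports of size at most $K$ can be made truthful at a revenue loss of at most $nK\varepsilon$. Together with Theorem 3, this shows that (i) is sharp jointly in $n$, $K$ and $\varepsilon$. The bound $O(n\sqrt\varepsilon)$ is quoted for arbitrary outcome sets in Gonczarowski and Weinberg (2018, Theorem 2 of the arXiv version). By (i), it needs an additional factor $\sqrt{\ln n}$ in that generality. By Remark 1, this factor suffices.

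## 4 An illustration: a service that cannot be denied

Let $h=\lfloor n/2\rfloor$. There are $h$ *users* and $h$ *neighbours*. If $n$ is odd, the remaining bidder values every outcome at zero. Fix an integer $m\ge2$ and a number $b>0$ with
$$\zeta:=32bm\le1,\qquad e^{32bm^2}\le h/2.\tag{2}$$

An outcome gives each user a service level in $\{0,\dots,m\}$. A user of type $k\in\{0,\dots,m\}$ values level $j$ at
$$v_k(j)=\frac12-\frac{(k-j)_+}{2m}+b\,\mathbf 1\{j>k\ge1\}.$$
She suffers from a shortfall and, unless $k=0$, gains slightly from an excess.

Level $k$ causes a nuisance $c_k$, and type $k$ has probability $f_k$, where
$$c_0=0,\qquad c_k=\frac h{32}(1+\zeta)^{k-m},\qquad f_k=\frac1{32mc_k}\qquad(1\le k\le m).$$
By (2), $\sum_{k\ge1}f_k\le e^{32bm^2}/h\le1/2$. Type $0$ has the remaining mass. Each neighbour has a single type, with value $(1-\Gamma(o)/h)_+$, where $\Gamma(o)=\sum_ic_{o_i}$.

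The mechanism $M$ gives each user the level she reports, at price $1/2$, and charges each neighbour her value. It is ex-post IR. Type $0$ has no regret, and every other type has regret at most $b$.

An exactly truthful mechanism has two costly options. It can distort the levels of the rare types, which harms the neighbours or raises the rent of lower types. Or it can leave a rent of order $mb$ to the common type $0$. We show in §A.8 that
$$\mathrm{Rev}(M,D)-\mathrm{OPT}(D)\ge hmb/8.\tag{3}$$
The nuisance must grow geometrically along the chain, and only $h$ neighbours can bear it. This is the origin of the factor $\sqrt{\ln n}$.

## 5 Conclusion and possible developments

Exclusion is not needed to repair a learned mechanism, but its absence has a price: a factor $\sqrt{\ln n}$ over the auction rate for $\varepsilon$-BIC inputs. The optimal loss does not grow with the type space, and polylogarithmically many samples attain it. We mention three further directions.

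(i) *Computation.* The optimization in §A.5 has size exponential in $n$. It is open whether the same losses can be attained from samples in time polynomial in $n$, $K$ and $1/\varepsilon$.

(ii) *Sample size.* We do not claim that the sample bounds are optimal. In particular, the factor $\ln^2K$ in Theorem 5 may be reducible to $\ln K$.

(iii) *Intermediate regret bounds.* Theorems 4 and 5 treat regret in $L^1$ and $L^\infty$. The optimal dependence on $n$ under an $L^p$ bound remains to be determined.

## Appendix A Proofs

### A.1 Preliminary lemmas

The first lemma is the averaging argument of Hoeffding (1963).

**Lemma 8.** *Let $\tilde D$ be the product of the empirical laws of $N$ independent samples from each $D_i$. If $|f|\le1$, then $\mathbb P(|\tilde Df-Df|>\varepsilon)\le2e^{-N\varepsilon^2/2}$.*

*Proof.* Index the samples by $r\in\mathbb Z_N$. Then $\tilde Df$ is the average over $\sigma\in\mathbb Z_N^n$ of $N^{-1}\sum_rf(\theta_{1,r+\sigma_1},\dots,\theta_{n,r+\sigma_n})$. Each of these is a mean of $N$ i.i.d. terms. By Jensen's inequality, Hoeffding's bound on their moment generating functions also holds for $\tilde Df$. ∎

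The second lemma adapts the multiplicative-weights construction of indistinguishable models (Trevisan et al., 2009; Hardt and Rothblum, 2010) to product laws.

**Lemma 9.** *Let $|S_i|\le K$ and $\delta\in(0,1)$. Suppose each product law $H$ on $S$ is assigned a family $\mathcal F(H)$ of at most $F$ functions $S\to[-1,1]$. From $O(n^2\delta^{-4}\ln^2(2nKF/\delta))$ samples of a product law $D$ on $S$, one can compute a product law $H$ such that, with probability at least $1-\delta$,*
$$\max_{f\in\mathcal F(H)}|Hf-Df|\le\delta.$$

*Proof.* Start from the uniform law $H^1$ and run at most $T=\lceil201n^2\delta^{-2}\ln(2K/\delta)\rceil$ rounds. In round $t$, estimate $Df$ for all $f\in\mathcal F(H^t)$ from $O(\delta^{-2}\ln(2FT/\delta))$ fresh samples. With probability at least $1-\delta/2$, all estimates in all rounds are accurate to $\delta/4$.

If every estimate is within $3\delta/4$ of $H^tf$, stop and output $H^t$. Otherwise choose $f_t\in\pm\mathcal F(H^t)$ whose estimate exceeds $H^tf_t$ by more than $3\delta/4$. Draw one more sample $\theta$, and put
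$$g_{ti}(s)=H^t_{>i}\big[f_t(\theta_{<i},s,\cdot)\big],\qquad H_i^{t+1}\propto H_i^t\,e^{\beta g_{ti}},\qquad\beta=\sqrt{2\ln K/T}.$$
After stopping, set $f_t=0$.

Let $X_t=\sum_i(D_i-H_i^t)g_{ti}$, so that $|X_t|\le2n$. Given the past and $f_t$, its mean telescopes:
$$\sum_i\big(D_{\le i}\otimes H^t_{>i}-D_{<i}\otimes H^t_{\ge i}\big)f_t=(D-H^t)f_t.$$
Exponential weights with gains in $[-1,1]$ has regret at most $\ln K/\beta+\beta T/2$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Hence $\sum_tX_t\le n\sqrt{2T\ln K}$. By Azuma's inequality, with probability at least $1-\delta/2$,
$$\sum_t(D-H^t)f_t\le5n\sqrt{2T\ln(2K/\delta)}<T\delta/2.$$
When the estimates are accurate, every round without stopping contributes at least $\delta/2$ to the left side. So the procedure stops, and its output has the required accuracy. ∎

**Lemma 10.** *Fix finite partitions with cells of diameter at most $\gamma$, and let $\varepsilon\ge0$.*

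*(i) If a mechanism on $S$ is $\varepsilon$-truthful for $[D]$, its composition with $[\cdot]$ is $(\varepsilon+2\gamma)$-truthful for $D$.*

*(ii) If $M$ is $\varepsilon$-truthful for $D$, some mechanism on $S$ is $(\varepsilon+2\gamma)$-truthful for $[D]$.*

*In both cases revenue is unchanged, and welfare changes by at most $n\gamma$.*

*Proof.* Part (i) follows from $\|\theta-[\theta]\|_\infty\le\gamma$.

For (ii), replace each report independently by a draw from $D_i$ conditioned on its cell, keeping the representative if the cell is null, and run $M$. Under truthful reports the input of $M$ has law $D$. For $\theta$ in the cell of $t$ and any $b$,
$$w_i^D(t,b)\le w_i^D(\theta,\theta)+\varepsilon+\gamma\le w_i^D(t,\theta)+\varepsilon+2\gamma,\qquad w_i^D(t,\theta)\ge-\varepsilon-\gamma.$$
Averaging over $\theta$ and $b$ proves the claim. ∎

### A.2 Proof of Proposition 1

The objective in (1) is convex. Its subgradients are the vectors $H-(1-\eta)Y$, where $Y$ is the demand of a kernel $q$ supported on maximizers. By optimality on the box, some such $q$ satisfies
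$$\psi(s)>0\Rightarrow(1-\eta)Y(s)\ge H(s),\qquad\psi(s)<\lambda\Rightarrow(1-\eta)Y(s)\le H(s).$$
Hence, for $0<z\le\lambda$,
$$(1-\eta)Y(\psi\ge z)=H(\psi\ge z)+\rho.$$

If $q(s|t)>0$, then $\psi(s)-\psi(t)\le w(t,s)-w(t,t)\le\varepsilon$. Thus $Y(\psi\ge z+\varepsilon)\le H(\psi\ge z)$. Put $y_j=Y(\psi\ge(j+1)\varepsilon)$. For $0\le j<k$ we obtain $y_{j+1}\le(1-\eta)y_j-\rho$, that is,
$$y_{j+1}+\rho/\eta\le(1-\eta)(y_j+\rho/\eta).$$
Therefore $\rho/\eta\le(1-\eta)^k(1+\rho/\eta)\le(1+\rho/\eta)/(n+1)$, which gives $\rho\le\eta/n$. ∎

### A.3 Proof of Proposition 2

Write $Q_i=(1-\pi_i)H_i+\pi_iB_i$, with $B_i$ a law. Given the messages, flag each bidder $i$ independently with probability $\pi_iB_i(s_i)/Q_i(s_i)$, where $0/0=0$. If $s_i\sim Q_i$, she is flagged with probability $\pi_i$. Her message then has law $B_i$ if she is flagged, and $H_i$ otherwise.

For $i=n,\dots,1$, define the lotteries
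$$L_i(s)=\prod_{j>i}(1-\pi_j)\;x(s,H_{-i})+\sum_{j>i}\pi_j\prod_{i<l<j}(1-\pi_l)\;\bar L_j,\qquad\bar L_i=\sum_sB_i(s)L_i(s).$$
The rule $x'$ applies $x$ if nobody is flagged. Otherwise it outputs $L_j(s_j)$, where $j$ is the smallest flagged index.

Fix $i$ and her message $s$, and let the other messages follow $Q_{-i}$. If some $j<i$ is flagged, the outcome does not depend on $s$. Otherwise, an event of probability $\prod_{j<i}(1-\pi_j)$, the conditional law of the outcome is $L_i(s)$. This holds by construction when $i$ is flagged. When she is not, it follows by conditioning on the first flagged index after $i$, if there is one. So the only part of her lottery that depends on $s$ is $\kappa_i\,x(s,H_{-i})$. ∎

### A.4 Proof of Theorem 3

Put $\eta=\sqrt{\varepsilon\ln(n+1)}$. If $\eta>1/10$, a constant outcome with zero payments suffices. Otherwise $\varepsilon\le\eta/6$, and the cap of Proposition 1 satisfies $\lambda+\varepsilon\le\eta+3\varepsilon\le2\eta$.

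Fix a bidder, drop her index, and write $\ell,p,w$ for her interim quantities. Take $\psi,q,Y,\rho$ from Proposition 1, and put
$$Q=\frac{\max\{H,(1-\eta)Y\}}{1+\rho},\qquad\alpha=\frac{1-\eta}{1+\rho}\ge1-2\eta.$$
Then $Q$ is a law, $Q\ge H/(1+\rho)$, and $Q=\alpha Y+(1-\alpha)Z$ for some law $Z$. Do this for every bidder and apply Proposition 2. It gives a rule $x'$ and, for each bidder, a factor $\kappa\ge1-\sum_j\rho_j\ge1-\eta$.

Define the nonnegative prices
$$\bar p=p+\psi-a,\qquad a=\min\Big\{\lambda+\varepsilon,\ \min_s\big(p(s)+\psi(s)\big)\Big\}.$$
Every type $t$ satisfies
$$\max_s\{t(\ell(s))-\bar p(s)\}\ge0.\tag{4}$$
Indeed, take $s=t$ if $a=\lambda+\varepsilon$, and otherwise take $s$ with $\bar p(s)=0$.

On report $t$, the new mechanism draws $s\sim q(\cdot|t)$ and charges $\alpha\kappa\bar p(s)$, which lies in $[0,1]$ by (4). It sends $s$ to $x'$ with probability $\alpha$, and a draw from $Z$ otherwise. Truthful messages therefore have law $Q$.

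If the others are truthful, a bidder of type $t$ for whom $s$ was drawn has utility
$$\alpha\kappa\big(t(\ell(s))-\bar p(s)\big)+\text{(a nonnegative term that does not depend on }s).$$
Since $q(\cdot|t)$ is supported on the maximizers of this expression, the mechanism is BIC. It is IR by (4).

Next, $\alpha Yp\ge Qp-2\eta\ge Hp-3\eta$, so $\alpha\kappa Yp\ge Hp-4\eta$. The expected payment is thus at least $Hp-6\eta$.

Finally, $q(s|t)>0$ implies $t(\ell(s))\ge w(t,t)-\lambda+p(s)$. As $\alpha\kappa\ge1-3\eta$, the expected value is at least $\sum_tH(t)w(t,t)+Hp-9\eta$. This is her expected value under $M$, minus $9\eta$. Summing over bidders completes the proof. ∎

### A.5 Proof of Theorem 4

Put $\tau=\sqrt{n\varepsilon}$. If $\tau>1/100$, a constant outcome with zero payments suffices, so assume $\tau\le1/100$. Let $N=\lceil Cn\varepsilon^{-2}\ln(K/\varepsilon)\rceil$, which is at least $2/\tau$. Let $\mathcal L$ be the convex hull of the finitely many lotteries $x(\mathbf s)$, $\mathbf s\in S$.

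**Step 1: estimated menus.** Let $\hat D$ be the empirical law of $N$ sampled profiles. Put $\hat u_i=u_i^{\hat D}$ and $\hat R=\sum_i\hat Dp_i$. For $z\in\mathcal L$, define
$$P_i(z)=\sup_{\theta\in T_i}\{\theta(z)-\hat u_i(\theta)\},\qquad G_i(\theta,z)=\hat u_i(\theta)+P_i(z)-\theta(z)\ge0.$$
We have $|P_i(z)-P_i(z')|\le1$ and $P_i(\ell_i^{\hat D}(s))\le p_i^{\hat D}(s)$. Taking $s$ to be a best response of $\theta$ shows that every $\theta$ has some $z\in\mathcal L$ with $G_i(\theta,z)=0$.

**Step 2: the mechanism.** Draw $J$ uniformly from $[N]^n$. Form an array $\Theta=(\theta_{ir})$, $i\le n$, $r\le N$, in which $\theta_{iJ_i}$ is the report of bidder $i$ and the rest of row $i$ is sampled from $D_i$. Let $\tilde D$ be the product of the empirical laws of the rows.

A *plan* $a$ consists of a map $y:[N]^n\to\mathcal L$, a number $\kappa\in[0,1]$ and lotteries $z_{ir},\mu_i\in\mathcal L$ such that, for all $i,r$,
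$$y_{ir}:=N^{1-n}\sum_{\mathbf j:\,j_i=r}y(\mathbf j)=\kappa z_{ir}+(1-\kappa)\mu_i.\tag{5}$$
Define
$$A(\Theta,a)=\sum_{i,r}G_i(\theta_{ir},z_{ir})+\tau\Big(N\hat R-\sum_{i,r}P_i(z_{ir})\Big)_+,$$
$$e(\Theta,\mu)=\sum_i(\tilde D-\hat D)\big[\hat u_i(\theta_i)-\theta_i(\mu_i)\big],$$
$$\Delta(\Theta,a)=\kappa A(\Theta,a)+(1-\kappa)N\big(\tau+e(\Theta,\mu)\big),$$
and put $W(\Theta,a)=\sum_{i,r}\hat u_i(\theta_{ir})-\Delta(\Theta,a)$. The terms $\hat u_i(\theta_{ir})$ cancel, and (5) gives
$$W(\Theta,a)=\sum_{i,r}\theta_{ir}(y_{ir})-\Psi(a),\tag{6}$$
where $\Psi$ does not depend on $\Theta$.

Plans form a compact finite-dimensional set on which $W$ is continuous. We may therefore fix a measurable maximizer that depends only on $\hat D$ and $\Theta$. Let $W^*(\Theta)$ be the maximum. Write $\Theta^{ir\to\theta'}$ for the array with entry $(i,r)$ replaced by $\theta'$, and set
$$U_{ir}=W^*(\Theta)-\inf_{\theta'\in T_i}W^*(\Theta^{ir\to\theta'}),\qquad\phi_{ir}=\theta_{ir}(y_{ir})-U_{ir}.$$
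Values are nonnegative, so (6) gives $0\le U_{ir}\le\theta_{ir}(y_{ir})$.

The mechanism draws $o\sim y(J)$. With $r=J_i$, it charges bidder $i$ the amount $\phi_{ir}\theta_{ir}(o)/\theta_{ir}(y_{ir})$, where $0/0=0$. This standard proportional charge lies in $[0,\theta_{ir}(o)]$, which gives ex-post IR.

**Step 3: incentives.** Suppose the bidders other than $i$ are truthful. Their rows are i.i.d. samples whatever $J_{-i}$ is. Hence $J_{-i}$ is uniform given $\hat D$, $\Theta$ and $J_i=r$. Conditionally, bidder $i$ receives the lottery $y_{ir}$ and pays $\phi_{ir}$ in expectation.

If her true type is $\theta$ and plan $a$ is selected, (6) shows that her utility is
$$W(\Theta^{ir\to\theta},a)-\inf_{\theta'}W^*(\Theta^{ir\to\theta'}).$$
The second term does not depend on her report, and a truthful report maximizes the first. This proves (i).

**Step 4: the optimal plan has small $\Delta$.** Assume now the hypotheses of (ii), and that all reports are truthful. For each $i$, consider the following functions of a profile $\theta$:

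- $t(x(s,\theta_{-i}))$ and $p_i(s,\theta_{-i})$, for $s,t\in S_i$;
- $\theta_i(x(\mathbf s))$, for $\mathbf s\in S$;
- $u_i^D(\theta_i)$, $\theta_i(x(\theta))$ and $p_i(\theta)$.

There are at most $n(K^2+K+K^n+3)$ of them. By Hoeffding's inequality and Lemma 8, with probability at least $1-\varepsilon$ their means under both $\hat D$ and $\tilde D$ are within $\varepsilon$ of their means under $D$. We work on this event.

Cells have diameter at most $\varepsilon$. So for all $\theta\in T_i$ and $s$, both $\theta(\ell_i^{\hat D}(s))$ and $\theta(\ell_i^{\tilde D}(s))$ are within $3\varepsilon$ of $\theta(\ell_i^D(s))$. Consequently,
$$|\hat u_i-u_i^D|\le4\varepsilon,\qquad\hat u_i\ge-5\varepsilon,\qquad P_i(\ell_i^{\tilde D}(s))\le p_i^{\tilde D}(s)+8\varepsilon,\tag{7}$$
$$|e(\Theta,\mu)|\le12n\varepsilon\le\tau/2\quad\text{for all }\mu\in\mathcal L^n.\tag{8}$$

Consider the plan with $\kappa=1$ and $y(\mathbf j)=x(\theta_{1j_1},\dots,\theta_{nj_n})$, for which $z_{ir}=\ell_i^{\tilde D}(\theta_{ir})$. By (7) and the bound on the average regret,
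$$\frac1N\sum_rG_i(\theta_{ir},z_{ir})\le\tilde D\big[u_i^D+p_i-\theta_i(x)\big]+12\varepsilon\le16\varepsilon.$$
Since $G_i\ge0$, we also have
$$\frac1N\sum_rP_i(z_{ir})\ge\tilde D\big[\theta_i(x)-u_i^D\big]-4\varepsilon\ge\hat Dp_i-8\varepsilon.$$
This plan therefore has $\Delta\le24nN\varepsilon=24N\tau^2$.

From now on, $a$ denotes the selected plan, which minimizes $\Delta(\Theta,\cdot)$. By (8), both terms of $\Delta$ are nonnegative, and so
$$\Delta(\Theta,a)\ge0,\qquad\kappa A(\Theta,a)\le24N\tau^2,\qquad1-\kappa\le48\tau.\tag{9}$$

**Step 5: any one replica can be accommodated.** Fix $i,r$ and $\theta'\in T_i$, and put $\Theta'=\Theta^{ir\to\theta'}$. Choose $z'\in\mathcal L$ with $G_i(\theta',z')=0$. Let $\nu=N/(N+1)$ and $\omega=\kappa z'+(1-\kappa)\mu_i$, and define
$$y'(\mathbf j)=(1-\nu)\,y(r,\mathbf j_{-i})+\nu\cdot\begin{cases}y(\mathbf j),&j_i\ne r,\\ \omega,&j_i=r.\end{cases}$$
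Put $\xi_i=y_{ir}$, and $\xi_l=\omega$ for $l\ne i$. Since $\nu/N=1-\nu$, averaging gives
$$y'_{ir}=\nu\omega+(1-\nu)\xi_i,\qquad y'_{lr'}=\nu y_{lr'}+(1-\nu)\xi_l\quad\text{for }(l,r')\ne(i,r).$$
So we obtain a plan $a'$ by taking $y'$, replacing $z_{ir}$ with $z'$, and setting
$$\kappa'=\nu\kappa,\qquad(1-\kappa')\mu'_l=\nu(1-\kappa)\mu_l+(1-\nu)\xi_l.$$

We have $A(\Theta',a')\le A(\Theta,a)+\tau$ and $N|e(\Theta',\mu')-e(\Theta,\mu')|\le2$. Moreover, $e$ is affine in $\mu$. By (8) and (9),
$$\begin{aligned}\Delta(\Theta',a')&\le\nu\Delta(\Theta,a)+\tau+N(1-\nu)\big(\tau+e(\Theta,\xi)\big)+2(1-\kappa')\\&\le\Delta(\Theta,a)+100\tau.\end{aligned}$$
Hence $W^*(\Theta')\ge W^*(\Theta)+\hat u_i(\theta')-\hat u_i(\theta_{ir})-100\tau$. Taking the infimum over $\theta'$ and using (7),
$$U_{ir}\le\hat u_i(\theta_{ir})+100\tau+5\varepsilon.\tag{10}$$

**Step 6: welfare and revenue.** Put $V=N^{-1}\sum_{i,r}\hat u_i(\theta_{ir})$, so that $V+\hat R\le2n$. Given $\hat D$ and $\Theta$, the index $J$ is uniform. Using $\theta(z)=\hat u_i(\theta)+P_i(z)-G_i(\theta,z)$ and (9), the conditional welfare satisfies
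$$\frac1N\sum_{i,r}\theta_{ir}(y_{ir})\ge\frac\kappa N\sum_{i,r}\theta_{ir}(z_{ir})\ge\kappa(V+\hat R)-\frac{\kappa A(\Theta,a)}{N\tau}\ge V+\hat R-120n\tau.$$
Subtracting (10), the conditional revenue is at least $\hat R-220n\tau-5n\varepsilon$.

Finally, $\hat R\ge\mathrm{Rev}(M,D)-n\varepsilon$ and $V+\hat R\ge\mathrm{Wel}(M,D)-6n\varepsilon$. Outside the event of Step 4, welfare and revenue are nonnegative, which costs at most a further $n\varepsilon$. This proves (ii). ∎

### A.6 Proof of Theorem 5

We may assume $\varepsilon<1/4$. Put $\delta=\varepsilon/n$. For a mechanism $(x,p)$ on $S$, let $\mathcal T(x,p)$ consist of the functions
$$t(x(s,\theta_{-i}))-p_i(s,\theta_{-i}),\qquad\theta_i(x(\theta)),\qquad p_i(\theta)\qquad(i\le n;\ s,t\in S_i).$$
Their means determine the interim utilities, the welfare and the revenue.

Let $H$ be a product law on $S$. If $M$ is $3\varepsilon$-truthful for $H$, let $M_H$ be the mechanism of Theorem 3. Otherwise let $M_H=M$. Apply Lemma 9 to $[D]$ with $\mathcal F(H)=\mathcal T(M)\cup\mathcal T(M_H)$. For the resulting $H$, apply Theorem 4 to $M_H\circ[\cdot]$, with accuracy $4\delta$ and fresh samples.

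The sample count is as stated. Part (i) holds conditionally on $H$, which is independent of the reports.

For (ii), suppose Lemma 9 succeeds. Then $M$ is $(\varepsilon+2\delta)$-truthful for $H$. So $M_H$ is truthful for $H$, and under $H$ it loses at most $10n\sqrt{3\varepsilon\ln(n+1)}$ against $M$.

The tests $\mathcal T(M_H)$ show that $M_H$ is $2\delta$-truthful for $[D]$. By Lemma 10, $M_H\circ[\cdot]$ is $4\delta$-truthful for $D$. Passing from $H$ to $D$ changes the revenue and the welfare of each mechanism by at most $2n\delta$. Theorem 4 loses a further $Cn\sqrt{4n\delta}=2Cn\sqrt\varepsilon$. Failure of Lemma 9 costs at most $n\delta$ in expectation. ∎

### A.7 Proof of Corollary 6

Let $\gamma=c\varepsilon^2/n^3$. Split the range of each parameter into $B=\lceil dL/\gamma\rceil+1$ equal intervals. This gives $K=B^d$ cells of diameter at most $\gamma$.

The law $[D]$ is a product of $nd$ laws on $B$ points. With $\mathrm{poly}(n,d,B,1/\gamma)$ samples, the product $H$ of the empirical marginals is within total variation $\gamma$ of $[D]$, with probability at least $1-\gamma$. On this event, passing between $H$ and $[D]$ changes interim utilities by at most $2\gamma$ and revenue by at most $n\gamma$.

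Let $M$ maximize revenue under $H$, up to $\gamma$, among the mechanisms on $S$ that are $6\gamma$-truthful for $H$. By Lemma 10(ii), every truthful mechanism for $D$ yields such a candidate. Hence $\mathrm{Rev}(M,[D])\ge\mathrm{OPT}(D)-3n\gamma$.

Also, $M$ is $10\gamma$-truthful for $[D]$, so $M\circ[\cdot]$ is $12\gamma$-truthful for $D$. Apply Theorem 4 with accuracy $12\gamma$. Including the failure event, the total loss is $O(n\sqrt{n\gamma})$, which is at most $\varepsilon$ for small $c$. ∎

### A.8 Proof of Theorem 7

We first prove (3). We sum incentive constraints along a path, as in the duality framework of Cai et al. (2016).

Take any BIC and interim IR mechanism for the instance of §4. Fix a user and let $U_k\ge0$ be her interim utility at type $k$. For $k\ge1$, put $g_k=v_{k-1}-v_k$. Then
$$g_k(k)=b\,\mathbf 1\{k\ge2\},\qquad g_k(j)=g_k(k)-b\ \ (j>k),\qquad g_k(j)=\tfrac1{2m}\ge g_k(k)+\tfrac1{4m}\ \ (j<k).$$

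Let $j$ denote her realized level. BIC gives $U_{k-1}\ge U_k+\mathbb E[g_k(j)\mid k]$, and so $U_0\ge\sum_{k\ge1}\mathbb E[g_k(j)\mid k]$. Type $0$ has mass at least $1/2$. Her expected payment is therefore at most
$$\mathbb E\,v_k(j)-\frac{U_0}2\le\frac12-\frac{(m-1)b}2+\mathbb E\,\chi_k(j),$$
where $\chi_0=0$ and
$$\chi_k(j)=v_k(j)-\frac12-\frac{g_k(j)-g_k(k)}{2f_k}\qquad(k\ge1).$$

We have $\chi_k(k)=0$. For $j>k\ge1$,
$$\chi_k(j)=b+\frac b{2f_k}\le\frac b{f_k}=\zeta c_k=c_{k+1}-c_k.$$
For $j<k$, we have $\chi_k(j)\le-1/(8mf_k)=-4c_k$. In all cases,
$$\chi_k(j)\le\min\{c_j-c_k,\ \zeta c_k\}.\tag{11}$$

Let $\mathbf k$ be the profile of the users' types. The neighbours pay at most $\mathbb E(h-\Gamma(o))_+$ in total, while $\mathrm{Rev}(M,D)=h/2+\mathbb E(h-\Gamma(\mathbf k))_+$. So the revenue is at most
$$\mathrm{Rev}(M,D)-\frac{h(m-1)b}2+\mathbb EX,\qquad X=\sum_i\chi_{k_i}(o_i)+(h-\Gamma(o))_+-(h-\Gamma(\mathbf k))_+.$$

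If $\Gamma(o)\le h$, the first bound in (11) gives $X\le0$. Otherwise the second gives $X\le\zeta\Gamma(\mathbf k)-(h-\Gamma(\mathbf k))_+$, which is nonpositive unless $\Gamma(\mathbf k)>h/2$. Thus $X\le2\zeta\Gamma(\mathbf k)^2/h$ in all cases.

The variables $c_{k_i}$ are independent, have mean $1/32$, and are at most $h/32$. Hence $\mathbb E\,\Gamma(\mathbf k)^2\le h^2/512$, and $\mathbb EX\le hmb/8$. Since $m-1\ge m/2$, we obtain (3).

It remains to choose the parameters. Note that $h\ge6$.

For (i), take $b=\varepsilon$ and
$$m=\Big\lfloor\min\Big\{K-1,\ \frac1{32\varepsilon},\ \sqrt{\frac{\ln(h/2)}{32\varepsilon}}\Big\}\Big\rfloor.$$
Then $m\ge2$, condition (2) holds, and $M$ is $\varepsilon$-BIC. The claim follows from (3).

For (ii), take $b=\min\{h\varepsilon/3,\,1/128\}$ and $m=\lfloor(32b)^{-1/2}\rfloor\ge2$. Then $\zeta\le1/2$ and $e^{32bm^2}\le e\le h/2$, so (2) holds. The average regret is at most $b\sum_{k\ge1}f_k\le eb/h\le\varepsilon$. By (3), the gap is at least $c\,h\sqrt b$, which proves the claim. ∎
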